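# A Sharp Smoothness Threshold for Semiglobal Input-Delay Tolerance in Sign-Based Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semiglobal input-delay tolerant (SIDT) algorithm of Xu et al. steers nonlinear agents in $\mathbb R^m$ by local gradients and a signum coupling. This paper determines how smooth nonconvex costs must be for small delays to leave its solutions bounded, on complete graphs and with the signum taken componentwise. For every $m\ge3$, we construct smooth agent dynamics and $C^{m-1}$ costs that have Lipschitz gradients, satisfy the Polyak–Łojasiewicz inequality and share a unique minimizer. Without delay, every solution is bounded. Yet for a sequence of constant delays tending to zero, solutions starting in one fixed ball diverge exponentially. Conversely, radially unbounded $C^m$ costs with Lipschitz gradients give semiglobal boundedness and practical convergence to stationary consensus. Hence, for the class of $C^2$ costs for which the algorithm was proposed, semiglobal boundedness holds exactly when $m\le2$.

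## 1 Introduction

Signum couplings let a network enforce consensus without auxiliary variables, and they have become a common tool in distributed optimization [2, 3]. When the decision variables are physical states, such feedback acts through a delayed input. For smooth feedback that is globally asymptotically and locally exponentially stabilizing, Wang and Lin [4] showed that every bounded set of initial conditions has a positive delay margin. Xu, Liu, Ge, Wang and He [1] brought this semiglobal viewpoint to distributed optimization with the SIDT algorithm. Their Theorem 2 treats $C^2$ local costs under the Polyak–Łojasiewicz (P-Ł) condition. It asserts that, for all small delays, solutions from a given ball remain bounded and approach a neighborhood of the optimizer.

However, a sum of P-Ł functions need not be P-Ł [5], so one might expect the correct guarantee to be boundedness together with approximate stationarity. Results of this kind are known for perturbed gradient methods under extra regularity. Tadić and Doucet [6] treat bounded iterates when the order of differentiability exceeds the dimension. Josz and Lai [7] treat coercive tame functions, and Bolte et al. [8] treat semialgebraic ones. These results rely on the scarcity of critical values.

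At lower smoothness, Whitney [9] constructed a function that is not constant on an arc of critical points. Gradient flows can also have chain recurrent points that are not critical [10], and subgradient methods can misbehave on nonsmooth functions [11, 12]. These examples do not decide what a constant delay can do. Following Whitney's arc calls for freely chosen perturbations. A delayed relay produces a definite oscillation [13], and its mean effect, computed below, is a smooth vector field of the size of the delay. Such a field cannot point along a fractal arc.

This paper shows that the circulation of that field is nevertheless enough to drive the network to infinity. The contributions are the following.

1. For $m\ge3$, complete graphs and the componentwise signum, we construct $C^{m-1}$ P-Ł costs with a common minimizer for which arbitrarily small constant delays cause exponential divergence. With this reading of the signum, Theorem 2 of [1] fails even as a statement about boundedness. For $C^\infty$ costs, the construction shows that the plant, the gains, the initial radius and the Lipschitz and P-Ł constants do not determine a positive delay margin.
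2. One more derivative restores semiglobal boundedness, with a stationarity residual that vanishes with the delay. This holds for the SIDT algorithm on complete graphs, and on all connected graphs after a change of the coupling gain. The threshold is therefore exact on complete graphs.

Section 2 states the problem and the tools. Section 3 contains the two theorems, Section 4 gives worked examples, and Section 5 concludes.

## 2 Problem Formulation and Preliminaries

### 2.1 Notations and definitions

Norms are Euclidean, $B$ is the closed unit ball, and $\mathbf e_1,\mathbf e_2,\dots$ is the standard basis. The function $\operatorname{sign}$ acts on each standard component, with $\operatorname{sign}0=0$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide positive constants.

**Definition 1.** A smooth curve $\Gamma$, parametrized by arclength, is *$\sigma$-regular* if
$$\|\Gamma^{(i)}\|\lesssim\sigma^{1-i}\ \ (i\ge1),\qquad \|\Gamma(s)-\Gamma(\hat s)\|\gtrsim\min\{|s-\hat s|,\sigma\},$$
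with constants independent of $\sigma$.

Within a small multiple of $\sigma$ from such a curve, each point $y$ has a unique nearest point $\Gamma(s(y))$. Write $\mathbf t=\Gamma'(s(y))$ and $\mathbf n=y-\Gamma(s(y))$. The implicit function theorem, applied to $\mathbf t^T\mathbf n=0$, gives
$$\nabla s=\frac{\mathbf t}{1-\mathbf n^T\Gamma''},\qquad \|\nabla^i s\|\lesssim\sigma^{1-i}\ \ (i\ge1).\tag{1}$$

### 2.2 Communication graph

There are $n\ge2$ nodes on a connected undirected graph with weights $a_{ij}$ and neighbor sets $\mathcal N_i$. The smallest positive Laplacian eigenvalue is $\lambda_2$. Complete graphs are taken with unit weights. We write $\bar x=\frac1n\sum_i x_i$ and $\tilde x_i=x_i-\bar x$.

### 2.3 Problem description

Node $i$ has a state $x_i\in\mathbb R^m$, a cost $\phi_i:\mathbb R^m\to\mathbb R$ and dynamics
$$\dot x_i(t)=f_i(x_i(t))+g_i(x_i(t))\,u_i(t-d).$$
The nodes should agree on a minimizer $y^*$ of $\Phi=\frac1n\sum_i\phi_i$. The SIDT algorithm [1] is the feedback $u_i=(\bar u_i(x)-f_i(x_i))/g_i(x_i)$, where
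$$\bar u_i=\vartheta\sum_j a_{ij}(x_j-x_i)+\varepsilon\sum_{j\in\mathcal N_i}\wp_{ij}\operatorname{sign}(x_j-x_i)-k_0\nabla\phi_i(x_i),\tag{2}$$
$$\wp_{ij}=k_0\big(\|\nabla\phi_i(x_i)\|+\|\nabla\phi_j(x_j)\|\big),\tag{3}$$
and $\vartheta,\varepsilon,k_0>0$. The nonconvex theorem of [1] requires $\varepsilon\ge2n$ and the following hypotheses.

**Assumption 1.** The maps $f_i$ and the scalar functions $g_i$ are smooth, $f_i(0)=0$, and $|g_i|$ lies between two positive constants.

**Assumption 2.** Each $\phi_i$ is $C^2$ and has an $L$-Lipschitz gradient.

**Assumption 3.** Each $\phi_i$ is radially unbounded, and $\frac12\|\nabla\phi_i(y)\|^2\ge\mu(\phi_i(y)-\phi_i(y^*))$ for some $\mu>0$ and all $y$.

For $d>0$, the method of steps assigns a unique maximal absolutely continuous solution to each continuous history on $[-d,0]$. Histories carry the supremum norm.

**Definition 2.** The closed loop is *semiglobally delay bounded* if for every $r>0$ there is $\bar d>0$ such that, for $0<d\le\bar d$, every solution with history of norm at most $r$ is global and bounded. It is *practically stationary* if, for every $r,\eta>0$, one can choose $\bar d$ so that these solutions also satisfy
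$$\limsup_{t\to\infty}\|\tilde x(t)\|\le\eta,\qquad\limsup_{t\to\infty}\|\nabla\Phi(\bar x(t))\|\le\eta .$$

Both the exact and the practical delay tolerance of [1] imply semiglobal delay boundedness.

### 2.4 Preliminary lemmas

**Lemma 1** (Morse–Sard theorem [14]). The critical values of a $C^m$ function $\mathbb R^m\to\mathbb R$ have measure zero.

**Lemma 2** (Whitney extension [15, Ch. VI, Theorem 4]). Let $k$ be a positive integer, $k<\gamma\le k+1$ and $E\subset\mathbb R^m$. Suppose that polynomials $P_\xi$, $\xi\in E$, of degree at most $k$ satisfy
$$\|\nabla^iP_\xi(\xi)\|\le A,\qquad\|\nabla^i(P_\xi-P_{\hat\xi})(\xi)\|\le A\|\xi-\hat\xi\|^{\gamma-i}\qquad(0\le i\le k)$$
for all $\xi,\hat\xi\in E$. Then they are the Taylor polynomials of a function on $\mathbb R^m$ whose $C^{k,\gamma-k}$ norm is at most $C(m,\gamma)A$.

The cited statement takes $E$ closed. The data extend to the closure by continuity, so this is no restriction.

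The next lemma adapts the nested construction of Whitney [9]. It provides infinitely many disjoint smooth approximations of a fractal arc, so that different delays can use different curves.

**Lemma 3.** Let $\nu\ge2$ and $1<p<\nu$. There is an integer $N\ge2$ such that the following holds with $\rho=N^{-1/p}$ and constants depending only on $\nu,p$. For each $j\ge0$ there are an oriented curve $\beta_j\subset\mathbb R^\nu$, called *lane $j$*, and $N^j$ disjoint balls of radius $\rho^j/8$ in $B$, called its *stations*, with these properties.

(a) Lane $j$ is $\rho^j$-regular. It enters and leaves $B$ once, and outside $B$ it coincides with a line of direction $\mathbf e_1$. It meets each station in the diameter of direction $\mathbf e_1$. The stations cut $\beta_j\cap B$ into arcs of length $O(1)$.

(b) For $i>j$, lane $j$ and its stations are at distance $\gtrsim\rho^{\nu j}$ from lane $i$ and its stations.

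(c) Call the concentric ball of half the radius the *core* of a station. Give the height $q/N^j$ to the points of $\beta_j$ outside the cores that come after exactly $q$ cores. Give each point of the $q$th core any height in $[(q-1)/N^j,q/N^j]$. If two such points, of the same or of different lanes, do not lie in a common station, then
$$|\operatorname{ht}(\xi)-\operatorname{ht}(\hat\xi)|\lesssim\|\xi-\hat\xi\|^p .$$

*Proof.* Put $\rho_0=1/(4N)$. For large $N$ we have $\rho^\nu\le\rho_0\le\rho$, and the interior of $B/2$ contains $N$ disjoint balls $S_qB$, where the $S_q$ are homotheties of ratio $\rho$. It also contains $N$ disjoint balls $S^0_qB$, given by homotheties of ratio $\rho_0$, that are centered in order on the first axis.

Since $\nu\ge2$, we can shrink the balls $S^0_qB$, move them one at a time and inflate them into the balls $S_qB$, without collisions. By isotopy extension [16, Ch. 8], some diffeomorphism $\Xi$ supported in the interior of $B/2$ satisfies $\Xi S^0_q=S_q$ on $B$. Define
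$$\Xi_0=\mathrm{id},\qquad \Xi_{j+1}=\begin{cases}S_q\Xi_j(S^0_q)^{-1}&\text{on }S^0_qB,\\ \Xi&\text{elsewhere.}\end{cases}$$
These are diffeomorphisms. Their inverses are uniformly Lipschitz because $\rho_0\le\rho$.

Let $\beta_j=\Xi_j(\mathbb R\mathbf e_1+\frac34\rho_0^j\mathbf e_2)$. Its stations are the images of the ball $\frac34\mathbf e_2+B/8$ under the maps $S_{q_1}\cdots S_{q_j}$. Thus $\beta_{j+1}$ agrees with $S_q\beta_j$ in $S_qB$, and with the $\Xi$-image of a line outside the balls $S_q(B/2)$.

(a) For a small $c>0$, every ball of radius $c$ either lies in some $S_qB$ or misses all the $S_q(B/2)$. By induction, in every ball of radius $c\rho^j$, lane $j$ agrees with a homothetic copy, of ratio at least $\rho^j$, of a line or of the $\Xi$-image of a line. This gives regularity. An arc between consecutive stations leaves one nested sequence of balls and enters another, so its length is $O(\sum_i\rho^i)$. The two end arcs are bounded in the same way, and the other assertions follow from the definition.

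(b) The map $\Xi_j^{-1}$ sends lane $j$ and its stations to distance at least $\frac58\rho_0^j$ from the axis. The map $\Xi_j^{-1}\Xi_i$ is supported in balls of radius $\frac12\rho_0^j$ centered on the axis. Hence $\Xi_j^{-1}$ sends lane $i$ and its stations to within $\frac12\rho_0^j$ of the axis. Now use the uniform Lipschitz bound and $\rho_0\ge\rho^\nu$.

(c) If both points lie in one $S_qB$, apply $S_q^{-1}$. This lowers both lane indices and multiplies both sides of the inequality by $N$. We may therefore assume that no $S_qB$ contains both points. It suffices to show that their heights agree or their distance is $\gtrsim1$.

This is clear if both indices are $0$, and it follows from (b) if exactly one is. Otherwise, their images under $\Xi^{-1}$ lie in the cylinder of radius $\frac{13}{16}\rho_0$ about the axis. Let $U_q$ be the section of this cylinder of length $\rho_0$ centered at $S^0_q0$. It is a compact subset of the interior of $S^0_qB$. Heights are constant on each component of the cylinder minus $\bigcup_qU_q$. So if the heights differ, the segment joining the images meets some $U_q$. Its endpoints are not both in $S^0_qB$, so its length is $\gtrsim1$. ∎

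Slow periodic oscillations of delayed relays are classical [13]. We need their averages, denoted by $\langle\cdot\rangle$.

**Lemma 4.** (a) For $b>0$ and $|a|\le b/2$, the equation $Z'(\tau)=a-b\operatorname{sign}Z(\tau-1)$ has a piecewise linear solution $Z_{a,b}$ of period $4b^2/(b^2-a^2)$. Its positive and negative phases last $2b/(b-a)$ and $2b/(b+a)$, and
$$\langle Z\rangle=a,\qquad\big\langle(Z-Z(\cdot-1))Z'\big\rangle=\tfrac12(b^2-a^2).$$

(b) Fix $b\ge2$. For almost every unit vector $v\in\mathbb R^m$, with components $v^{(l)}$, the functions $Z_l=Z_{v^{(l)},b}$ satisfy
$$\Big|\int_I\big(Z_{l'}(\tau)-Z_{l'}(\tau-1)\big)Z_l'(\tau+\tau_0)\,\mathrm d\tau\Big|\lesssim1\qquad(l\ne l'),$$
uniformly over intervals $I$ and shifts $\tau_0$.

*Proof.* (a) Take the triangular wave with slopes $a\pm b$ that runs between $a-b$ and $a+b$. It turns exactly one time unit after each zero, so it solves the equation. Its values are uniformly distributed, whence $\langle Z\rangle=a$ and $\langle|Z|\rangle=(a^2+b^2)/(2b)$. Since $\langle ZZ'\rangle=0$, the second average equals $b\langle|Z|\rangle-a\langle Z\rangle$.

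(b) The ratio $\varpi$ of the periods of $Z_l$ and $Z_{l'}$ is a nonconstant analytic function of $v$ on the sphere, so preimages of null sets are null. By the Borel–Cantelli lemma, for almost every $v$ we have $|i\varpi+j|\gtrsim|i|^{-3/2}$ for all integers $i\ne0$ and $j$.

The two factors have mean zero and Fourier coefficients $O(i^{-2})$ and $O(|j|^{-1})$. The integral is therefore at most a constant times
$$\sum_{i,j\ne0}\frac1{i^2|j|\,|i\varpi+j|}.$$
For each $i$, at most two $j$ have $|i\varpi+j|<1$. They satisfy $|j|\gtrsim|i|$ and contribute $O(|i|^{-3/2})$. The others contribute $O(i^{-2})$ by the Cauchy–Schwarz inequality. ∎

## 3 Main Results

### 3.1 Divergence for costs of class $C^{m-1}$

**Theorem 1.** Let $m\ge3$, let the graph be complete, and let $\vartheta,k_0>0$ and $\varepsilon\ge1$. There are a $C^\infty$ function $g:\mathbb R^m\to[\frac12,2]$ and constants $L,\mu,r,d_0>0$ and $\theta\in(0,1)$ with the following property.

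Let $\mathcal D\subset(0,d_0]$ be any set in which $\hat d<d$ implies $\hat d\le\theta d$. Then there are costs $\phi_i\in C^{m-1}(\mathbb R^m)$ with
$$\phi_i(0)=0,\qquad\|\nabla^2\phi_i\|\le L,\qquad\frac\mu2\|y\|^2\le\phi_i(y)\le\frac1{2\mu}\|\nabla\phi_i(y)\|^2,\tag{4}$$
such that, for every $d\in\mathcal D$, the closed loop (2)–(3) with $f_i=0$ and $g_i=g$ has a constant history of norm at most $r$ from which every $\|x_i(t)\|$ grows exponentially. If $\mathcal D$ is finite, the costs can be taken $C^\infty$.

*Proof.* The proof has five steps. Step 1 defines the plant and a vector field $w$ with nonzero circulation. Step 2 builds, for each delay, a curve coiled so that the force $dw$ does enough work along it to climb indefinitely. Step 3 turns these curves into valleys of $\Phi$. Step 4 shows that chattering produces the force $dw$, and Step 5 shows that the network follows the valley.

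**Step 1 (Plant and drift).** Rescale time so that $k_0=1$. Choose an orthonormal basis $v_1,\dots,v_m$ in which $v_2$ satisfies Lemma 4(b) with $b=n\varepsilon$. For a point $y$, write $y_l=v_l^Ty$. Standard components carry superscripts.

Let $K$ be a large constant, fixed in Step 3 in terms of $m$ and $n$. Put $\delta=K^{-2}$ and $\Lambda=e^{10\delta}$. On the half-space $y_1>0$ use the coordinates
$$y=\Pi(\xi)=e^{\delta\xi_1}\Big(v_1+\delta\sum_{l\ge2}\xi_lv_l\Big).$$
Translation by $10\mathbf e_1$ corresponds to multiplication by $\Lambda$. We call a function *homogeneous of degree $q$* if this operation multiplies it by $\Lambda^q$.

The costs will be
$$\phi_i=\Phi-\alpha_ih,\qquad\alpha_1=1,\quad\alpha_2=\dots=\alpha_n=-\frac1{n-1}.\tag{5}$$
Note that $\sum_i\alpha_i=0$ and $\frac1n\sum_i\alpha_i^2=\frac1{n-1}$. Outside a thin cone, $\Phi$ and $h$ will equal
$$\Phi_0=\tfrac12\|y\|^2+\tfrac12K^2y_2^2,\qquad h_0=Ky_1y_2 .$$

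For $q=1,2$, fix a smooth cutoff $\chi_q$ that equals $1$ on $qB$ and is supported in the interior of $(q+1)B$. Let $J=\operatorname{diag}_l\big(n^2\varepsilon^2-(v_2^{(l)})^2\big)$, so that $J\ge3I$. On $\Pi(3B)$ define
$$h=h_0+\chi_2(\xi)\,Ky_2(1+y_2-y_1),\qquad\log g=\chi_1(\xi)\,v_3^TJ^{-1}y .$$
Extend $h$ and $g$ to the sets $\Lambda^q\Pi(3B)$, $q\ge1$, homogeneously of degrees $2$ and $0$. Elsewhere put $h=h_0$ and $g=1$. Both functions are smooth. For large $K$ we have $\frac12\le g\le2$, and
$$\nabla h\text{ is a positive multiple of }v_2\text{ wherever }\nabla g\ne0.\tag{6}$$

Define
$$w=\frac1{2(n-1)}\Big[\nabla\|\nabla h\|^2+\operatorname{diag}_l\Big(n^2\varepsilon^2\|\nabla h\|^2-\big((\nabla h)^{(l)}\big)^2\Big)\nabla\log g\Big].\tag{7}$$
This field is homogeneous of degree $1$ for $\xi_1\ge-5$. On $\Pi(B)$ we have $\nabla h=K(1+2y_2)v_2$, so
$$w=\frac{K^2}{2(n-1)}\big[4(1+2y_2)v_2+(1+2y_2)^2v_3\big].$$
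The pullback $\omega=(D\Pi)^T(w\circ\Pi)$ therefore satisfies
$$\partial_2\omega_3-\partial_3\omega_2=\frac{2K^2\delta^2y_1^2(1+2y_2)}{n-1}>0\quad\text{on }B.\tag{8}$$

From now on, implied constants may depend on $m,n,K$ and the gains, but not on $d$ or $\mathcal D$. The symbol $o(\cdot)$ refers to $d\to0$, and $d_0$ is chosen last. The named constants $C_0,C_1,C_2$ depend only on $m$. Estimates for homogeneous objects are stated where $\|y\|\asymp1$.

**Step 2 (Climbing curves).** Put
$$k=m-1,\quad M=2m,\quad p_1=k+\tfrac34,\quad p_2=k-\tfrac1{4(M-1)},\quad\gamma=k+\tfrac1{4M}.$$
For $d\in\mathcal D$, define a coil size $\ell$, a pitch $\sigma$ and a stiffness $\lambda$ by
$$d=\ell^{Mk-2},\qquad\sigma=\ell^M,\qquad\lambda=\frac d{\sigma\ell^2}.$$
Comparing exponents gives
$$\max\{\lambda,\sqrt d\}\le\ell^2,\qquad d\sigma\le\lambda\sigma^2=o(\sigma^\gamma),\qquad d=o(\ell^{m\gamma}),\tag{9}$$
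$$\ell^{p_1}(\sigma/\ell)^{p_2}=\ell^{Mk+1/2}=o(\sigma^\gamma),\qquad\sigma^\gamma\le d\ell^2.\tag{10}$$

*The outer lane.* Apply Lemma 3 in $\xi$-space with $(\nu,p)=(m,p_1)$. Assign to $d$ the lane $j$ with $\rho\ell<\rho^j\le\ell$. With $\theta=\rho^{Mk-2}$, distinct delays receive distinct lanes. Repeat the pattern in each ball $10q\mathbf e_1+B$, $q\in\mathbb Z$, adding $q$ to the heights. Lemma 3(c) remains valid for points at distance at most $1$.

*The coil.* Apply Lemma 3 again, with $(\nu,p)=(k,p_2)$. Take a lane of scale $\varsigma\asymp\sigma/\ell$, and translate it so that its ends lie on the first axis. Write it as $\zeta(u)=(\zeta_1,\dots,\zeta_k)$, where $u$ is arclength. Then $\|(\zeta_2,\dots,\zeta_k)\|\le2$.

Choose its height $G(u)$ smooth, rising from $0$ to $1$, with $|G^{(i)}|\lesssim\varsigma^{p_2-i}$ for $i\ge1$. Lemma 3(c), together with the trivial bound inside one station, gives
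$$|G(u)-G(\hat u)|\lesssim\max\{\|\zeta(u)-\zeta(\hat u)\|,\varsigma\}^{p_2}.\tag{11}$$

We revolve this curve while advancing slowly along it. For a smooth $\psi:\mathbb R\to[0,1]$, let
$$\varphi'(\tau)=\psi,\qquad u'(\tau)=1-\psi+\varsigma\psi,\qquad\varphi(-\infty)=0 .$$
Take $\psi=1$ on the interval where $|\zeta_1(u(\tau))|\le1$, and let it fall to zero with a fixed profile over one unit of $\tau$ at each end. Lengthen the plateau by less than $2\pi$ so that $\int\psi\in2\pi\mathbb Z$. Define
$$\mathcal C(\tau)=\big(\zeta_1,\ (3+\zeta_2)\cos\varphi-3,\ (3+\zeta_2)\sin\varphi,\ \zeta_3,\dots,\zeta_k\big)\in\mathbb R^m .$$

This curve is the first axis outside $9B$, and its speed is $\asymp1$. Its derivatives of each order are bounded, because $u'=\varsigma$ wherever $\zeta$ bends. Moreover,
$$\|\mathcal C(\tau)-\mathcal C(\hat\tau)\|\gtrsim\|\zeta(u)-\zeta(\hat u)\|+\operatorname{dist}(\varphi-\hat\varphi,2\pi\mathbb Z)\gtrsim\min\{|\tau-\hat\tau|,\varsigma\}.\tag{12}$$
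The second inequality uses $u'+\varphi'\ge1$ when $|\tau-\hat\tau|\le1$, and $u'\ge\varsigma$ otherwise.

Put $\ell_1=\rho^j/160$. In each station of the outer lane, with center $\xi^\circ$, replace the diameter by the corresponding part of $\xi^\circ+\ell_1\mathcal C$. The change takes place inside the core. By (12) and Lemma 3(a), the resulting periodic curve $\Sigma_d$ is $\sigma$-regular.

*Work along a coil.* Let $\xi^*=\xi^\circ-3\ell_1\mathbf e_2$, a point on the axis of rotation. Let $R\xi=-\xi_3\mathbf e_2+\xi_2\mathbf e_3$. There is a quadratic polynomial $Q$ with bounded coefficients such that, in the station, $\omega-\nabla Q=O(\ell)$, and the second and third components of $\omega-\nabla Q$ are those of
$$\Omega R(\xi-\xi^*)+O(\ell^2),\qquad\Omega=\tfrac12(\partial_2\omega_3-\partial_3\omega_2)(\xi^*)\gtrsim1 .$$
Indeed, take $\nabla Q(\xi^*)=\omega(\xi^*)$. Let rows $2$ and $3$ of $\nabla^2Q$ be those of $D\omega(\xi^*)$ with their $2\times2$ diagonal block symmetrized. The lower bound on $\Omega$ is (8).

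Along the coil, $\xi'=\psi R(\xi-\xi^*)+O(\ell u')$ and $\|R(\xi-\xi^*)\|\asymp\ell$. Since $u'\le1-\psi+\ell$, it follows that
$$(\omega-\nabla Q)^T\xi'\ge c\ell^2\psi-C\ell^2(1-\psi)-C\ell^3.\tag{13}$$

*The floor of the valley.* Define a function $H$ along $\Sigma_d$, starting from the first core in $B$, by
$$H'=d\Big[\psi\,\nabla Q^T\xi'+(1-\psi)\big(\omega^T\xi'-e^{2\delta\xi_1}\|\xi'\|\big)\Big]+\kappa\,(G\circ u)'.\tag{14}$$
Off the coils, $\psi=0$ and the last term is absent. The initial value and the constant $\kappa$ of each coil are fixed by requiring $H=\frac12\Lambda^{2\operatorname{ht}}$ at the entrance of every core. In later periods use translated copies of $Q$, multiplied by powers of $\Lambda^2$. Then $H$ is smooth and homogeneous of degree $2$, and we extend it backwards by homogeneity.

The bracket in (14) has integral $O(1)$ over any subarc between consecutive entrances. This is because $\nabla Q^T\xi'$ is an exact derivative and $\int(1-\psi)\|\xi'\|=O(1)$. Hence $\kappa$ differs by $O(d)$ from the increment of $\frac12\Lambda^{2\operatorname{ht}}$ across the core. In particular $|\kappa|\lesssim\ell^{p_1}$. For an admissible choice of heights in the cores,
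$$\mathcal H_d:=\frac{\log(2H)}{20\delta}=\operatorname{ht}+O(d).\tag{15}$$

By (10), all $\tau$-derivatives of $\kappa\,G\circ u$ are $o(d\ell^2)$. So the arclength derivatives of $H$ satisfy $|H^{(i)}|\lesssim d\sigma^{1-i}$ for $i\ge1$. On a coil, (13) and (14) give
$$d\,\omega^T\xi'-H'\ge d\big[c\ell^2\psi^2+(c\ell-C\ell^2)(1-\psi)\big]-o(d\ell^2)\gtrsim d\ell^2 .$$
Off the coils the left side equals $de^{2\delta\xi_1}\|\xi'\|$. Therefore
$$d\,\omega^T\xi'-H'\gtrsim d\ell\,\|\xi'\|\quad\text{along }\Sigma_d\cap\{\xi_1\ge0\}.\tag{16}$$

*A Hölder estimate.* Let $\hat d\le d$ lie in $\mathcal D$. Take $\xi\in\Sigma_d$ and $\hat\xi\in\Sigma_{\hat d}$ at distance $D\le1$. We claim that
$$|\mathcal H_d(\xi)-\mathcal H_{\hat d}(\hat\xi)|\le C_0D^\gamma+o(1)\max\{D,\sigma\}^\gamma,\tag{17}$$
where $\sigma$ belongs to $d$. Fix a small $c>0$. There are three cases.

1. *No common station, and $D\ge c\ell^m$.* By (15) and Lemma 3(c), the difference is at most $C_0D^{p_1}+O(d)$. Here $p_1>\gamma$, and $d=o(D^\gamma)$ by (9).
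2. *No common station, and $D<c\ell^m$.* By Lemma 3(b), the points belong to the same curve. They are joined by an arc of length $O(D)$ that avoids the cores. The difference is thus $O(dD)$, which is $o(1)\max\{D,\sigma\}^\gamma$ by (9).
3. *A common station.* The function $H-dQ-\kappa G$ is constant on the plateau of $\psi$. Off the plateau its derivative is $O(d\ell(1-\psi))$. There $\xi_1'\ge\ell_1(1-\psi)$, and $\xi_1$ lies outside the range it takes on the plateau. So this function is an $O(d)$-Lipschitz function of $\xi_1$. By (11) and (12), the difference is
$$O\big(dD+\ell^{p_1}(\max\{D,\sigma\}/\ell)^{p_2}\big).$$
Now (17) follows from (9), (10) and $p_2<\gamma$.

**Step 3 (The costs).** Let $\Gamma_d=\Pi(\Sigma_d)$, and regard $H$ as a function of its arclength. Put $Y(y)=\operatorname{dist}(y,\Gamma_d)/\|y\|$. For $Y\le c\sigma$, with $c$ small, define in the notation of (1)
$$V_d(y)=H(s(y))+\tfrac\lambda2\|\mathbf n(y)\|^2 .$$
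This function is homogeneous of degree $2$. By (1) and (9),
$$\|\nabla^iV_d\|\lesssim\lambda\sigma^{2-i}=o(\sigma^{\gamma-i})\qquad(1\le i\le k+1).\tag{18}$$
The function $\mathcal V_d=\log(2V_d\circ\Pi)/(20\delta)$ obeys the same bounds.

Let $\mathcal T_d=\{Y\le\ell\sigma\}$. These tubes are disjoint by Lemma 3(b). At each point of $\Pi^{-1}\mathcal T_d$, the value of $\mathcal V_d$ is within $o(\sigma^\gamma)$ of the value of $\mathcal H_d$ at a point of $\Sigma_d$ at distance $o(\sigma)$.

On $E=\bigcup_d\Pi^{-1}\mathcal T_d$, take the Taylor polynomials of order $k$ of the periodic functions $\mathcal V_d-\xi_1/10$. For small $d_0$, they satisfy Lemma 2 with $A$ depending only on $m$. The first condition follows from (15) and (18). For the second, consider two points at distance $D$, and let $\sigma$ be the larger of their two pitches.

- If $D\le c'\sigma$ with $c'$ small, the points lie in one tube. Taylor's theorem and (18) with $i=k+1$ give the bound.
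- If $c'\sigma<D\le\frac12$, then (17) bounds the difference of the values of $\mathcal V$ by $(2^\gamma C_0+o(1))D^\gamma$. By (18), every derivative of $\mathcal V$ of order $1\le i\le k$ at either point is $o(D^{\gamma-i})$. The linear term $\xi_1/10$ cancels.
- If $D>\frac12$, the second condition follows from the first.

We obtain $F\in C^{k,\gamma-k}(\mathbb R^m)$ with $F=\mathcal V_d-\xi_1/10$ on $\Pi^{-1}\mathcal T_d$ and $\|F\|_{C^2}<C_1$.

If $\mathcal D$ is finite, we can make $F$ smooth. Take a periodic cutoff supported inside the tubes and equal to $1$ on the tubes of half the radius. Use it to glue $F$ to a mollification of $F$. Mollifications converge in the $C^2$ norm, so the bound $C_1$ is preserved. Steps 4 and 5 use only the half tubes.

Fix a smooth cutoff $\chi(\xi)$ with bounded derivatives that equals $1$ for $\xi_1\ge0$, $\|(\xi_2,\dots,\xi_m)\|\le2$, and is supported in
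$$\mathcal K=\{\xi_1\ge-3,\ \|(\xi_2,\dots,\xi_m)\|\le3\}.$$
Define
$$\Phi=(1-\chi)\Phi_0+\tfrac12\chi\,y_1^2e^{20\delta F(\xi)},$$
with $\Phi=\Phi_0$ outside $\Pi(\mathcal K)$. Then $\Phi\in C^{m-1}$, and $\Phi=V_d$ on the part of the tube where $\xi_1\ge0$.

It remains to check (4). Outside $\Pi(\mathcal K)$, the costs (5) agree with the quadratic forms $\Phi_0-\alpha_ih_0$. These are positive definite because $|\alpha_i|\le1$.

On $\Pi(\mathcal K)$ we have $|y_l|\le3\delta y_1$ for $l\ge2$, and the derivative of $\Pi^{-1}$ is at most an absolute constant times $1/(\delta y_1)$. Since $K^2\delta=1$, both functions interpolated by $\chi$ are within a multiple of $\delta y_1^2$ of $\frac12y_1^2$, and the multiple depends only on $m$. Consequently,
$$\big|\Phi-\tfrac12y_1^2\big|\le C_2\delta y_1^2,\qquad\|\nabla\Phi\|\le C_2y_1,$$
$$|h|\le C_2y_1^2/K,\qquad\|\nabla h-Ky_1v_2\|\le C_2y_1 .$$
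The constant $C_2$ does not depend on $K$. We can therefore fix $K=K(m,n)$ so large that
$$\tfrac14\|y\|^2\le\phi_i\le\|y\|^2,\qquad\|\nabla\phi_i\|\ge\|y\|\qquad\text{on }\Pi(\mathcal K).$$
The Hessians there are bounded in terms of $K$ and $C_1$, by homogeneity of the coordinates. Thus (4) holds with $L$ and $\mu$ independent of $\mathcal D$.

**Step 4 (Averaging the chattering).** Fix $d\in\mathcal D$. Take the constant history $x_i=\bar x+\alpha_iz$, where $\bar x$ is the point of $\Gamma_d$ with $\xi_1=5$ and $z=(d,\dots,d)^T$. Its norm is bounded by a constant $r$. By uniqueness, nodes $2,\dots,n$ coincide for all time. So the representation $x_i=\bar x+\alpha_iz$ persists, and
$$\dot x_i(t)=\frac{g(x_i(t))}{g(x_i(t-d))}\,\bar u_i(x(t-d)).\tag{19}$$

Let $W=1+\sup_{\Pi(\mathcal K)}\|w(y)\|/\|y\|$. We work up to the first time $t^*$ at which one of the inequalities
$$Y(\bar x)<2Wd/\lambda,\qquad\|z\|<(d/\lambda)\|\bar x\|,\qquad\xi_1(\bar x)>2\tag{20}$$
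fails. Since $d/\lambda=\sigma\ell^2$, all nodes lie well inside $\mathcal T_d$ until then. The closed loop there is invariant under $x\mapsto\Lambda x$, so in each local estimate we may assume $\|\bar x\|\asymp1$.

Within distance $O(d/\lambda)$ of $\Gamma_d$, (1), (9) and (18) give
$$\nabla\Phi=H'(s)\mathbf t+\lambda\mathbf n+O(d\ell^2)=O(d),\qquad\nabla^2\Phi=O(\ell^2).\tag{21}$$
Substituting (5) into (2)–(3) yields
$$\bar u_i=\alpha_i\big[\nabla h(\bar x)-n\varepsilon\|\nabla h(\bar x)\|\operatorname{sign}z\big]+O(d+\|z\|).\tag{22}$$

Speeds are bounded, so the quotient in (19) is $1+O(d)$. Since $n\varepsilon\ge2$, each component $z^{(l)}(t)$ moves at speed $\asymp1$ in the direction opposite to the sign of $z^{(l)}(t-d)$. It first vanishes at a time $O(d)$. After each zero it continues for exactly time $d$, turns, and returns to zero within time $O(d)$. Thus $z=O(d)$, and the second inequality in (20) cannot fail at $t^*$. Averaging (22) over $i$ gives $\dot{\bar x}=O(d)$.

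Put $T=\sqrt d$. Consider a window $[t_0,t_0+T]$ with $T\le t_0$ and $t_0+T\le t^*$, and let $y=\bar x(t_0)$. Within time $T$ of $t_0$, all nodes are within $O(d)$ of $y$. Since $\bar x(t)-\bar x(t-d)=O(d^2)$, the quotient in (19) equals
$$1+\alpha_i\nabla\log g(y)^T\big(z(t)-z(t-d)\big)+O(d^2).$$
Also $\bar u_i(x(t-d))=\alpha_i\dot z(t)+O(d)$. The coupling terms cancel in $\sum_i\bar u_i$. Expanding the gradients and using (21), we obtain
$$\dot{\bar x}=-\nabla\Phi(y)+\frac1{n-1}\Big[\nabla^2h(y)\,z(t-d)+\Big(\nabla\log g(y)^T\big(z(t)-z(t-d)\big)\Big)\dot z(t)\Big]+O(d\ell^2).\tag{23}$$

Let $a=\nabla h(y)$ and $b=n\varepsilon\|a\|$. The function $z^{(l)}(t_0+d\tau)/d$ solves the equation of Lemma 4 with parameters $a^{(l)},b$, up to an additive error $O(d)$. It turns exactly one unit after each zero. Hence each gap between its zeros differs by $O(d)$ from the corresponding gap of $Z_{a^{(l)},b}$.

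The window contains $O(d^{-1/2})$ zeros. So its zeros and turning points stay within $O(\sqrt d)$ of those of a fixed shift of $Z_{a^{(l)},b}$. The two functions then differ by $O(\sqrt d)$. Their derivatives differ by $O(d)$ outside a fraction $O(\sqrt d)$ of the window.

By Lemma 4(a), up to errors $O(d^{3/2})$, the window averages of
$$z^{(l)}(t-d)\qquad\text{and}\qquad\big(z^{(l)}(t)-z^{(l)}(t-d)\big)\dot z^{(l)}(t)$$
are $da^{(l)}$ and $\frac d2\big(b^2-(a^{(l)})^2\big)$. Products of different components occur in (23) only if $\nabla g(y)\ne0$. In that case (6) shows that the comparison waves are shifts of $\|a\|Z_{v_2^{(l)},n\varepsilon}$. By Lemma 4(b), the averages of those products are $O(d^{3/2})$.

These averages produce exactly the field (7). Integrating (23) and using (9) and (21) gives
$$\Delta:=\bar x(t_0+T)-y=T\big[dw(y)-H'(s)\mathbf t-\lambda\mathbf n+O(d\ell^2)\big].\tag{24}$$

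**Step 5 (Following the valley).** We have $\|\Delta\|\lesssim Td$, so $\|\Delta\|^2/\sigma=O(Td\ell^2)$. Comparing $y+\Delta$ with $\Gamma_d(s+\mathbf t^T\Delta)$ shows that
$$\operatorname{dist}(y+\Delta,\Gamma_d)\le(1-T\lambda)\|\mathbf n\|+Td\|w(y)\|+O(Td\ell^2).$$
Since $\|y+\Delta\|=\|y\|(1+O(Td))$, for small $d$ this implies
$$Y(y+\Delta)\le(1-T\lambda)Y(y)+TdW.\tag{25}$$
By (1), (16) and (24), the progress along the curve is
$$s(y+\Delta)-s(y)=T\big[d\,w(\Gamma_d(s))^T\mathbf t-H'(s)+O(d\ell^2)\big]\gtrsim Td\ell.\tag{26}$$

During any time interval of length $T$ before $t^*$, the mean moves by $O(dT)=o(d/\lambda)$. In particular $t^*>T$ and $Y(\bar x(T))\le Wd/\lambda$. By induction, (25) preserves this bound at the times $2T,3T,\dots$, and (26) shows that $s$ increases along these times. So no inequality in (20) can fail within the next window, and $t^*=\infty$.

By (26) and homogeneity, each period of $\Gamma_d$ is traversed in a time bounded independently of the period. Each traversal multiplies the position along the curve by $\Lambda>1$. Since $\|z\|=O(d)\|\bar x\|$, every $\|x_i(t)\|$ grows exponentially. ∎

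**Remark 1.** Take $\mathcal D=\{d_0\theta^q:q\ge0\}$. The result is one system that satisfies Assumptions 1–3, has a unique optimizer, and is not semiglobally delay bounded. The choice $\varepsilon\ge2n$ is allowed. The proof of [1, Theorem 2] enlarges a sublevel set until its level exceeds a residual term. That term is built from suprema over the same set, so it grows with the set.

**Remark 2.** Taking $\mathcal D=\{d\}$ shows that every $d\le d_0$ causes divergence for some $C^\infty$ costs, with the same plant, gains, $L$, $\mu$ and $r$. The theorem does not claim that one choice of costs fails for all small delays. It also does not cover the unit-vector coupling $s/\|s\|$ or its boundary-layer approximation, which [1] mentions in a remark.

### 3.2 Delay tolerance for costs of class $C^m$

The converse uses regular values as barriers, as is standard for perturbed gradient methods [6–8].

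**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\Phi$ be radially unbounded and of class $C^m$. Suppose that one of the following holds.

(a) The graph is complete, $\varepsilon\ge1$, and $\wp_{ij}$ is given by (3).

(b) The graph is connected, $\varepsilon\ge2n$, and (3) is replaced by $\wp_{ij}=k_0(L_0+L\|x_i\|+L\|x_j\|)$, where $L_0\ge\max_i\|\nabla\phi_i(0)\|$.

Then the closed loop is semiglobally delay bounded and practically stationary.

*Proof.* **Step 1 (The coupling dominates the gradients).** We show that
$$k_0\sum_i\|\tilde x_i\|\,\|\nabla\phi_i(x_i)\|\le\varepsilon\sum_{\text{edges }\{i,j\}}\wp_{ij}\|x_i-x_j\|.\tag{27}$$
In case (a), this follows from $\|\tilde x_i\|\le\frac1n\sum_j\|x_i-x_j\|$.

In case (b), let $D=\max_{i,j}\|x_i-x_j\|$ and $X=\max_i\|x_i\|$, so that $D\le2X$. The left side is at most $k_0nD(L_0+LX)$. Join a node of norm $X$, by a simple graph path, to a node at distance at least $D/2$ from it. By convexity of the norm, the sum on the right is at least the integral of $k_0(L_0+2L\|y\|)$ along the corresponding polygon. This is at least
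$$k_0\int_0^{D/2}\big(L_0+2L(X-s)\big)\,\mathrm ds\ge\tfrac12k_0D(L_0+LX),$$
which proves (27).

Pairing the two ends of each edge in (2) now gives
$$\tilde x^T\bar u(x)\le-\vartheta\lambda_2\|\tilde x\|^2,\qquad\sum_i\bar u_i(x)=-k_0\sum_i\nabla\phi_i(x_i).\tag{28}$$

**Step 2 (Boundedness).** For small $d$, a solution with history of norm at most $r$ satisfies $\|x\|\le r+1$ on $[0,d]$. Let $R>r+1$ be fixed below, and let $C$ denote constants that may depend on $R$ but not on $d$.

For $t\ge d$, and as long as $\|x\|\le R$, we have $x(t)-x(t-d)=O(d)$ and $\dot x(t)=\bar u(x(t-d))+O(d)$. Put $\alpha=2\vartheta\lambda_2$. Then (28) yields $\frac{\mathrm d}{\mathrm dt}\|\tilde x\|^2\le-\alpha\|\tilde x\|^2+Cd$, so
$$\|\tilde x(t)\|^2\le(r+1)^2e^{-\alpha(t-d)}+Cd.\tag{29}$$
Also $\|\dot{\bar x}+k_0\nabla\Phi(\bar x)\|\le k_0L\|\tilde x\|+Cd$. Young's inequality gives
$$\frac{\mathrm d}{\mathrm dt}\Phi(\bar x)\le-\frac{k_0}2\|\nabla\Phi(\bar x)\|^2+\psi(t)+Cd,\qquad\psi(t)=k_0L^2(r+1)^2e^{-\alpha(t-d)}.\tag{30}$$
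The integral $A=\int_d^\infty\psi$ is independent of $R$ and $d$.

Let $\Phi_r=\max_{\|y\|\le r+1}\Phi(y)$. By Lemma 1, the critical values in $I=[\Phi_r,\Phi_r+A+2]$ form a compact null set. Choose a continuous $\varpi:\mathbb R\to[0,1]$, compactly supported in the regular values in $I$, with $\int\varpi>A+1$. Let $\Theta(s)=\int_{-\infty}^s\varpi$.

On the compact set $\Phi^{-1}(\operatorname{supp}\varpi)$, the gradient is bounded away from zero. For small $d$, (30) therefore gives $\frac{\mathrm d}{\mathrm dt}\Theta(\Phi(\bar x))\le\psi$. Hence $\Theta(\Phi(\bar x))\le A$, and so $\Phi(\bar x)<\Phi_r+A+2$. By (29), $\|\tilde x\|\le r+2$ for small $d$. These two inequalities bound $\|x\|$ by a number independent of $R$. Choosing $R$ larger than that number proves boundedness.

**Step 3 (Stationarity).** The bound on $\tilde x$ follows from (29). Fix $\eta>0$. Speeds are bounded, so if $\|\nabla\Phi(\bar x(t))\|\ge\eta$, then the gradient norm is at least $\eta/2$ on $[t,t+c\eta]$. For small $d$ and large $t$, (30) shows that $\Phi(\bar x)$ drops on this interval by at least $\Delta=ck_0\eta^3/16$.

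Choose finitely many regular values that meet every open interval of length $\Delta$ in $\Phi(RB)$. For small $d$ and large $t$, (30) allows $\Phi(\bar x)$ to cross each of them only downwards. Every drop crosses one of them, so only finitely many disjoint drops occur. Thus $\limsup\|\nabla\Phi(\bar x)\|\le\eta$. ∎

**Remark 3.** The relations (28) pass to Filippov solutions. For $d=0$, inequalities (29) and (30) hold without the terms $Cd$. They give boundedness, $\tilde x\to0$ and, by Barbalat's lemma, $\nabla\Phi(\bar x)\to0$, without using Lemma 1. This applies to the systems of Theorem 1, whose divergence is therefore caused by the delay.

The two theorems together give the threshold.

**Corollary 1.** Fix integers $m\ge1$ and $k\ge2$, a complete graph, and gains with $\varepsilon\ge1$. The algorithm (2)–(3), with componentwise signum, is semiglobally delay bounded for all plants and all $C^k$ costs satisfying Assumptions 1–3 if and only if $k\ge m$. For $C^2$ costs, this means $m\le2$.

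## 4 Examples

The following examples are worked by hand.

**Example 1 (Scales in dimension three).** For $m=3$, the construction has $d=\ell^{10}$. The coils have radius of order $d^{1/10}$ and pitch of order $d^{3/5}$, and the valley has stiffness $d^{1/5}$. One turn supplies work of order $d\ell^2=d^{48/40}$. Smoothness allows adjacent turns to differ in height by $\sigma^\gamma=d^{49/40}$. The climb built into one turn is $O(d^{50/40})$, which is below both limits.

**Example 2 (Stationarity cannot be replaced by optimality).** Let $\phi(s)=s^2+2\sin^2s$, the profile simulated in [1]. It is P-Ł, since $\phi\le3s^2$ and $|\phi'|\ge(2-4/\pi)|s|$. Take $m=1$, $n=2$, $f_i=0$, $g_i=1$ and $\phi_{1,2}(y)=\phi(y\mp\pi/2)$. Then
$$\Phi(y)=y^2+\frac{\pi^2}4+2\cos^2y$$
has a strict local maximum at $0$. By symmetry, any history with $x_1=-x_2$ gives $\bar x\equiv0$ for every delay. So the residual in Theorem 2 cannot be measured by the distance to the minimizers.

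## 5 Conclusion

On complete graphs, the SIDT algorithm with componentwise signum is semiglobally delay bounded for all $C^k$ P-Ł costs under Assumptions 1–3, where $k\ge2$, exactly when $k\ge m$. Below this threshold, the interaction of chattering with a nonconstant input gain can carry the network to infinity, even when all agents share one minimizer. At the threshold and above, small delays leave only a small stationarity residual. The corresponding thresholds for single-integrator agents and for unit-vector couplings are not determined here.
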